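\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PS}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sym}{\operatorname{Sym}}

\begin{document}
\title{\bf Limits of singular value inclusion sets for rectangular tensors built from linear measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
For a fixed set $S$, Sang's $S$-type singular value inclusion set for an $n\times n$ dimensional rectangular tensor of order $l$ is computed from $4n$ sums of moduli of entries. We determine how accurate any inclusion set computed from $d\le n^l$ linear measurements, fixed in advance, can be. On nonnegative partially symmetric tensors, the least worst-case factor by which such a set overestimates the largest singular value is
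\[
\max_{2\le j\le l}\,(n^j/d)^{\frac{l-j+1}{lj-2j+2}},
\]
up to constants depending on $l$ and a factor $\sqrt{\log n}$ in the upper estimate. On the same class, the factor for Sang's set has exact order $n^{1-1/l}$ when $S$ is fixed and $n^{(l-1)/(l+1)}$ when $S$ is optimized for each tensor. An explicit choice of $S$ attains the latter order. For $l\ge4$, suitable $4n$ fixed measurements beat even the optimized $S$ by a power of $n$ in the worst case.

\medskip
\noindent{\bf Keywords}: rectangular tensor; nonnegative tensor; singular value; inclusion set; linear measurements; lower bound\\
{\bf AMS Subject Classification}: 15A18; 15A42; 15A69; 41A46.

\section{Introduction}

Fix positive integers $p,q$ and $n\ge2$, and put $l=p+q$ and $N=\{1,\dots,n\}$. The space $\R^{[p,q;n,n]}$ of real rectangular tensors consists of the arrays $\A=(a_{i_1\cdots i_l})$ with $i_1,\dots,i_l\in N$. Following \cite{CQZ}, a complex number $\lambda$ is a singular value of $\A$ if some nonzero $x,y\in\mathbb{C}^n$ satisfy, for all $i\in N$,
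\begin{equation}\label{sv}
\begin{aligned}
\sum a_{i\,i_2\cdots i_l}\,x_{i_2}\cdots x_{i_p}\,y_{i_{p+1}}\cdots y_{i_l}&=\lambda x_i^{l-1},\\
\sum a_{i_1\cdots i_p\,i\,i_{p+2}\cdots i_l}\,x_{i_1}\cdots x_{i_p}\,y_{i_{p+2}}\cdots y_{i_l}&=\lambda y_i^{l-1},
\end{aligned}
\end{equation}
where the sums run over all indices other than $i$. We write $\sigma(\A)$ for the set of singular values and $\lambda_0(\A)$ for their largest modulus.

A tensor is \emph{partially symmetric} if its entries are invariant under permutations of the first $p$ indices and of the last $q$ indices, and \emph{symmetric} if they are invariant under all permutations. Partially symmetric tensors occur in elasticity and in the study of quantum entanglement \cite{CQZ,LQ}. Let $\PS$ be the set of nonzero nonnegative partially symmetric tensors in $\R^{[p,q;n,n]}$.

Singular values are usually located by means of a few sums of entries. Let $R_i$ and $C_i$ be the sums of $|a_{i_1\cdots i_l}|$ over the tuples with $i_1=i$ and with $i_{p+1}=i$, respectively, and let $M_i=\max\{R_i,C_i\}$. The basic estimate is due to Yang and Yang.

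\begin{thm}[{\cite[Theorem 4]{YY}}]\label{yy}
If $\A\in\R^{[p,q;n,n]}$ is nonnegative, then $\lambda_0(\A)\le\max_{i\in N}M_i$.
\end{thm}

Refinements are given in \cite{ZS,S1,S2,ZL,YZ}. Those of Sang \cite{S1,S2} depend on a nonempty proper subset $S$ of $N$, and \cite{S2} adapts a technique of Li, Jiao and Li \cite{LJL}. Both of Sang's sets are discs, and we state them in that form. Call $i,j\in N$ \emph{separated} if exactly one of them lies in $S$. Let $r_j^S$ and $c_j^S$ be the parts of $R_j$ and $C_j$ contributed by the entries whose other $l-1$ indices are all separated from $j$. Put $\varphi(b,c)=\frac12(b+\sqrt{b^2+4c})$.

\begin{thm}[\cite{S1,S2}]\label{sang}
For $\A\in\R^{[p,q;n,n]}$ and a nonempty proper subset $S$ of $N$,
\[
\sigma(\A)\subseteq\Psi^S(\A)=\{z:|z|\le\Phi^S(\A)\}\subseteq\Upsilon^S(\A)=\{z:|z|\le U^S(\A)\},
\]
where
\[
\Phi^S(\A)=\max_{i,j\ \mathrm{separated}}\max\big\{\varphi(R_j-r_j^S,\,r_j^SM_i),\ \varphi(C_j-c_j^S,\,c_j^SM_i)\big\}.
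\]
The radius $U^S(\A)$ is given by the same formula with $r_j^S$ and $c_j^S$ replaced by $|a_{ji\cdots i}|$ and $|a_{i\cdots iji\cdots i}|$, the latter having $j$ in position $p+1$.
\end{thm}

It is stressed in \cite[Remark 1]{S2} that $\Psi^S$ improves on $\Upsilon^S$ at no extra cost. This suggests asking how far one can go with a given amount of data. Call $U$ a \emph{bound with $d$ measurements} if $U(\A)\ge\lambda_0(\A)$ on $\PS$ and $U(\A)$ is an arbitrary function of $L(\A)$, where $L:\R^{[p,q;n,n]}\to\R^d$ is a linear map that does not depend on $\A$. Theorem~\ref{yy} uses $2n$ measurements. For fixed $S$, the bound $\Phi^S$ uses $4n$, and $U^S$ uses at most $2n^2$. The \emph{loss} of an upper bound $U$ is
\[
\sup_{\A\in\PS}\frac{U(\A)}{\lambda_0(\A)},
\]
and $\alpha(n,d)$ denotes the infimum of the losses of all bounds with $d$ measurements.

In this paper we prove that, for $1\le d\le n^l$,
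\begin{equation}\label{main}
\frac{F(n,d)}{l\,3^{l+1}}\le\alpha(n,d)\le\omega_l\sqrt{\log n}\;F(n,d),
\end{equation}
where $\omega_l$ depends only on $l$ and
\[
F(n,d)=\max_{2\le j\le l}\Big(\frac{n^j}{d}\Big)^{\theta_j},\qquad\theta_j=\frac{l-j+1}{lj-2j+2}
\]
(Theorems~\ref{lower} and~\ref{upper}). The lower bound does not apply when $S$ is chosen after looking at the tensor. We treat that case separately and show that the loss of $\min_S\Phi^S$ has exact order $n^{(l-1)/(l+1)}$ (Theorem~\ref{bestS}). Theorem~\ref{compare} compares the two results. Throughout, ``order'' refers to growth in $n$, with constants depending on $l$.

The papers on inclusion sets cited above compare one set with another, and we know of no earlier lower bound that covers all sets built from a given number of measurements. The closest results concern linear sketches. Estimating the operator norm of a real $n\times n$ matrix within a factor $\alpha$ by a randomized sketch takes about $n^2/\alpha^4$ measurements \cite{AN,LW}. That setting allows signed entries and a probability of failure, whereas our tensors are nonnegative and an inclusion set may never fail. Deterministic sketches of vectors are studied by Nelson, Nguyen and Woodruff \cite{NNW}. We borrow two ideas used there. One is to project a random sparse vector onto the kernel of the measurements, which they trace to Gluskin. The other is to apply the Kashin--Garnaev--Gluskin theorem \cite{K,GG}. The additional steps that give the exponents $\theta_j$ are a truncation of the Hoeffding decomposition \cite{H} in the lower bound and the domination in Lemma~\ref{dom} in the upper bound.

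\section{Main results}

We first fix notation. Inequalities between tensors and the modulus $|\A|$ are understood entrywise, and $\|\A\|_1$, $\|\A\|_2$ are the entrywise $\ell_1$ and $\ell_2$ norms. The indicator vector of $T\subseteq N$ is $\one_T$, and $\one=\one_N$, $e_i=\one_{\{i\}}$. Let $l'=l/(l-1)$ and $[l]=\{1,\dots,l\}$. Define
\begin{gather*}
\A(z_1,\dots,z_l)=\sum a_{i_1\cdots i_l}z_1(i_1)\cdots z_l(i_l),\\
\|\A\|=\max\big\{|\A|(z_1,\dots,z_l):z_h\ge0,\ \|z_h\|_l=1\text{ for }h\in[l]\big\}.
\end{gather*}
This is a norm. It is monotone in the moduli of the entries and invariant under permutations of the $l$ positions. H\"older's inequality gives
\begin{equation}\label{norms}
\|v_1\otimes\cdots\otimes v_l\|=\prod_{h}\|v_h\|_{l'},\qquad
\|\A\|\le n^{l/2-1}\|\A\|_2,\qquad
\|\A\|\le\|\A\|_1\le n\|\A\|.
\end{equation}

For $1\le d\le n^l$, write $F=F(n,d)$ and $\kappa_j=nF^{-l/(l-j+1)}$. The term $j=l$ shows that $F\ge1$. Since $1/\theta_j=2+l(j-2)/(l-j+1)$, the inequality $F\ge(n^j/d)^{\theta_j}$ is equivalent to
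\begin{equation}\label{kappa}
n^2\kappa_j^{\,j-2}\le dF^2\qquad(2\le j\le l).
\end{equation}
Equality holds in \eqref{kappa} for every $j$ that attains the maximum defining $F$.

The first lemma is the usual variational description of $\lambda_0$ (compare \cite{Lim,LQ}). We include a proof of the form we need.

\begin{lem}\label{var}
Every singular value $\lambda$ of $\A\in\R^{[p,q;n,n]}$ satisfies $|\lambda|\le\|\A\|$. If $\A\in\PS$, then $\|\A\|\in\sigma(\A)$, and hence $\lambda_0(\A)=\|\A\|$.
\end{lem}

\begin{proof}
Take moduli in \eqref{sv}, multiply the two equations by $|x_i|$ and $|y_i|$ respectively, and sum over $i$. This gives
$|\lambda|\max\{\|x\|_l,\|y\|_l\}^l\le\|\A\|\,\|x\|_l^p\|y\|_l^q$, which proves the first claim.

Suppose that $\A\in\PS$ has positive entries. Let $\lambda$ be the maximum of $\A(x,\dots,x,y,\dots,y)$, with $p$ copies of $x$, over nonnegative $x,y$ of unit $\ell_l$ norm. A maximizing pair is positive, since raising a zero coordinate to $\varepsilon$ increases the form by at least a constant times $\varepsilon$ and the norm by $O(\varepsilon^l)$. Lagrange multipliers and partial symmetry now give \eqref{sv}. Thus, with $(w_1,\dots,w_l)=(x,\dots,x,y,\dots,y)$,
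\[
\sum_{i_h=i}a_{i_1\cdots i_l}w_1(i_1)\cdots w_l(i_l)=\lambda w_h(i)^l\qquad(h\in[l],\ i\in N).
\]
For nonnegative unit vectors $z_h$, multiply the arithmetic--geometric mean inequality
\[
\prod_h\frac{z_h(i_h)}{w_h(i_h)}\le\frac1l\sum_h\frac{z_h(i_h)^l}{w_h(i_h)^l}
\]
by $a_{i_1\cdots i_l}\prod_hw_h(i_h)$ and sum. We obtain $\A(z_1,\dots,z_l)\le\lambda$, so $\lambda=\|\A\|$. For general $\A\in\PS$, add $\varepsilon$ to every entry and let $\varepsilon\to0$ along a sequence on which $x$ and $y$ converge.
\end{proof}

The next theorem gives the lower bound in \eqref{main}.

\begin{thm}\label{lower}
Let $1\le d\le n^l$ and let $L:\R^{[p,q;n,n]}\to\R^d$ be linear. There are symmetric tensors $\A,\B\in\PS$ such that
\[
L(\A)=L(\B)\qquad\text{and}\qquad\lambda_0(\B)\ge\frac{F(n,d)}{l\,3^{l+1}}\,\lambda_0(\A).
\]
Consequently, any singular value inclusion set that is determined on $\PS$ by the value of $L$ contains, for the tensor $\A$, a real number at least $F(n,d)\lambda_0(\A)/(l\,3^{l+1})$.
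\end{thm}

\begin{proof}
We construct a pair $\A,\B$ for each $j\in[l]$ and $k\in N$, and choose $j$ and $k$ at the end. Let $\Sym$ be the average over all permutations of the $l$ positions. Let $P$ be the orthogonal projection onto the orthogonal complement of $\ker(L\circ\Sym)$. Its rank is at most $d$.

Choose independent uniformly random $k$-element subsets $K_1,\dots,K_l$ of $N$, and put
\[
\mu_h=\one_{K_h}/k,\qquad\nu=\one/n,\qquad u_h=\mu_h-\nu .
\]
For $I\subseteq[l]$, let $\V_I$ be the tensor product whose $h$th factor is $u_h$ for $h\in I$ and $\nu$ for $h\notin I$. Set
\[
\X=\mu_1\otimes\cdots\otimes\mu_l=\sum_{I\subseteq[l]}\V_I,\qquad\V=\sum_{|I|\ge j}\V_I .
\]

Let $Q$ be the orthogonal projection of $\R^n$ onto $\one^\perp$. The vector $u_h$ lies in $\one^\perp$, has mean zero and a permutation invariant distribution, and satisfies $\|u_h\|_2^2=1/k-1/n$. Hence, in the positive semidefinite order,
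\[
\mathbb{E}\,u_hu_h^{\mathrm T}=\frac{n-k}{kn(n-1)}Q\preceq\frac1{kn}Q,\qquad\nu\nu^{\mathrm T}=\frac1n(\mathrm{Id}-Q).
\]
Regard tensors as vectors of length $n^l$. By independence, $\mathbb{E}\,\V_I\V_J^{\mathrm T}=0$ for $I\ne J$, and $\mathbb{E}\,\V_I\V_I^{\mathrm T}\preceq k^{-|I|}n^{-l}Q_I$. Here $Q_I$ is the Kronecker product with factors $Q$ in the positions of $I$ and $\mathrm{Id}-Q$ elsewhere. The $Q_I$ are orthogonal projections whose sum is the identity. Therefore $\mathbb{E}\,\V\V^{\mathrm T}\preceq k^{-j}n^{-l}\mathrm{Id}$, and
\[
\mathbb{E}\,\|P\V\|_2^2\le d\,k^{-j}n^{-l}.
\]
Fix sets $K_1,\dots,K_l$ for which $\|P\V\|_2^2$ does not exceed this bound. By \eqref{norms},
\begin{equation}\label{proj}
\|P\V\|\le\sqrt d\,k^{-j/2}/n .
\end{equation}

Define
\[
\A'=\sum_{|I|<j}|\V_I|+|P\V|,\qquad\B'=\A'+\V-P\V,\qquad\A=\Sym\A',\qquad\B=\Sym\B'.
\]
Then $\A'\ge\V_\emptyset>0$ and
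\[
\B'=\X+\sum_{|I|<j}(|\V_I|-\V_I)+(|P\V|-P\V)\ge\X .
\]
So $\A$ and $\B$ are symmetric members of $\PS$. Also $L(\A)=L(\B)$, because $\V-P\V\in\ker(L\circ\Sym)$.

Let $z$ be the indicator vector of $K_1\cup\dots\cup K_l$. Then $\|z\|_l^l\le lk$ and $\B(z,\dots,z)=\B'(z,\dots,z)\ge\X(z,\dots,z)=1$. Hence $\|\B\|\ge1/(lk)$.

To estimate $\|\A\|$, note that $\|\nu\|_{l'}=n^{-1/l}$ and $\|u_h\|_{l'}\le k^{-1/l}+n^{-1/l}\le2k^{-1/l}$. By \eqref{norms},
\[
\|\V_I\|\le2^{|I|}k^{-1}(k/n)^{(l-|I|)/l}.
\]
We have $\|\A\|\le\|\A'\|$ and $\sum_I2^{|I|}=3^l$. Together with \eqref{proj} and Lemma~\ref{var}, this gives
\begin{equation}\label{ratio}
\frac{\lambda_0(\A)}{\lambda_0(\B)}\le l\left(3^l\Big(\frac kn\Big)^{(l-j+1)/l}+\frac{\sqrt d}{n}\,k^{1-j/2}\right).
\end{equation}
It remains to choose the parameters.

Case I: $F=n/\sqrt d$. Take $j=k=1$. The right side of \eqref{ratio} is $l(3^l+\sqrt d)/n\le l(3^l+1)/F$.

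Case II: $F>n/\sqrt d$. Since $\theta_2=1/2$, the maximum defining $F$ is attained at some $j\ge3$, and we take this $j$. Equality in \eqref{kappa} gives $\kappa_j^{\,j-2}=dF^2/n^2>1$, so $1<\kappa_j\le n$. Take $k=\lceil\kappa_j\rceil$, so that $k\in N$ and $\kappa_j\le k\le2\kappa_j$. Then
\[
\Big(\frac kn\Big)^{(l-j+1)/l}\le\frac2F,\qquad\frac{\sqrt d}{n}\,k^{1-j/2}\le\frac{\sqrt d}{n}\,\kappa_j^{1-j/2}=\frac1F,
\]
and the right side of \eqref{ratio} is at most $l(2\cdot3^l+1)/F$.

In both cases the ratio is at most $l\,3^{l+1}/F$. Finally, an inclusion set determined by $L$ is the same for $\A$ and $\B$, and so contains $\lambda_0(\B)$ by Lemma~\ref{var}.
\end{proof}

Two more lemmas are needed to show that Theorem~\ref{lower} is nearly attained. The first is a consequence of the Kashin--Garnaev--Gluskin estimate for Gelfand widths.

\begin{lem}[{\cite{K,GG}; see also \cite[Chapter 10]{FR}}]\label{kgg}
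There is an absolute constant $\omega$ such that, for all integers $D\ge2$ and $d'\ge1$, some linear map $G:\R^D\to\R^{d'}$ satisfies
\[
\|w\|_2\le\omega\sqrt{(\log D)/d'}\;\|w\|_1\qquad\text{for all }w\in\ker G.
\]
\end{lem}

The second dominates a nonnegative rank-one tensor by a sum of functions of subsets of the indices, each small in two senses. For a tuple $(i_1,\dots,i_l)$ and $I\subseteq[l]$, write $i_I=(i_h)_{h\in I}$.

\begin{lem}\label{dom}
Let $1\le d\le n^l$ and $F=F(n,d)$. Let $f_1,\dots,f_l\in\R^n$ be nonnegative with $\|f_h\|_l^l=n$. There are functions $g_I:N^I\to[0,\infty)$, $I\subseteq[l]$, such that
\begin{itemize}
\item[\rm(a)] $\prod_{h\in[l]}f_h(i_h)\le\sum_Ig_I(i_I)$ for all $(i_1,\dots,i_l)$;
\item[\rm(b)] $g_I(i_I)\le F\prod_{h\in I}f_h(i_h)$ for all $I$ and $i_I$;
\item[\rm(c)] $\|g_I\|_2\le F\sqrt d$ for all $I\ne\emptyset$.
\end{itemize}
\end{lem}

\begin{proof}
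Let $g_\emptyset=F$. For $|I|=j\ge1$, put $\tau_j=F^{1/(l-j+1)}$, $\pi=\prod_{h\in I}f_h(i_h)$ and $\xi=\min_{h\in I}f_h(i_h)$, and define
\[
g_I(i_I)=\begin{cases}\pi\min\{F,\xi^{\,l-j}\},&\xi>\tau_j,\\0,&\text{otherwise.}\end{cases}
\]
Property (b) is immediate.

For (a), arrange the numbers $f_h(i_h)$ as $\xi_1\ge\dots\ge\xi_l$. Let $j\in\{0,\dots,l\}$ be least with $\xi_{j+1}\cdots\xi_l\le F$. Such a $j$ exists because the empty product is $1\le F$. If $j=0$, the term $g_\emptyset$ suffices. Otherwise $\xi_j^{\,l-j+1}\ge\xi_j\cdots\xi_l>F$, so $\xi_j>\tau_j$. Moreover $\xi_{j+1}\cdots\xi_l\le\min\{F,\xi_j^{\,l-j}\}$. Hence $\xi_1\cdots\xi_l\le g_I(i_I)$, where $I$ is the set of positions of $\xi_1,\dots,\xi_j$.

For (c), first let $I=\{h\}$. Then $g_I(i)\le f_h(i)^l$, so $\|g_I\|_2\le\|g_I\|_1\le n\le F\sqrt d$. Now let $|I|=j\ge2$. Since $\xi\le\pi^{1/j}$, we have $g_I\le\pi^{l/j}$. Using $2l/j\le l$ and then \eqref{kappa}, we get
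\[
\|g_I\|_2^2\le\prod_{h\in I}\ \sum_{i:\,f_h(i)>\tau_j}f_h(i)^{2l/j}\le\big(n\,\tau_j^{\,2l/j-l}\big)^j=n^2\kappa_j^{\,j-2}\le dF^2.\qedhere
\]
\end{proof}

\begin{thm}\label{upper}
There is a constant $\omega_l$, depending only on $l$, with the following property. Let $1\le d\le n^l$ and $\beta=\omega_l\sqrt{\log n}\,F(n,d)$. There is a linear map $L:\R^{[p,q;n,n]}\to\R^d$ such that, with
\[
\rho(\A)=\min\{\|\B\|:\B\ge0,\ L(\B)=L(|\A|)\},
\]
every $\A\in\R^{[p,q;n,n]}$ satisfies
\[
\sigma(\A)\subseteq\{z\in\mathbb{C}:|z|\le\beta\rho(\A)\}.
\]
If $\A\in\PS$, then $\rho(\A)\le\lambda_0(\A)\le\beta\rho(\A)$. In particular, $\alpha(n,d)\le\beta$.
\end{thm}

\begin{proof}
We construct $L$ so that
\begin{equation}\label{fibre}
\|\B\|\le\beta\|\A\|\qquad\text{whenever }\A,\B\ge0\text{ and }L(\A)=L(\B).
\end{equation}
This implies $\rho(\A)\le\|\A\|\le\beta\rho(\A)$ for every real $\A$, and the theorem then follows from Lemma~\ref{var}.

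Case I: $d<2^l$. Measure only the sum of all entries. By \eqref{norms} and $F\ge n/\sqrt d$,
\[
\|\B\|\le\|\B\|_1=\|\A\|_1\le n\|\A\|\le2^{l/2}F\|\A\|.
\]

Case II: $d\ge2^l$. Put $d'=\lfloor d/2^l\rfloor\ge d/2^{l+1}$. For $I\subseteq[l]$, let $\A_I:N^I\to\R$ be the marginal obtained by summing $\A$ over the indices in the positions outside $I$. For each $I\ne\emptyset$, take a map $G_I$ from Lemma~\ref{kgg} with $D=n^{|I|}$. Let $L(\A)$ consist of the total sum $\A_\emptyset$ and the vectors $G_I(\A_I)$. These are $1+(2^l-1)d'\le d$ measurements.

Let $\A,\B\ge0$ with $L(\A)=L(\B)$. Every marginal of $\A$ or $\B$ has $\ell_1$ norm $\|\A\|_1\le n\|\A\|$. For $I\ne\emptyset$ the difference $\B_I-\A_I$ lies in $\ker G_I$, so
\[
\|\B_I-\A_I\|_2\le2\eta n\|\A\|,\qquad\text{where }\eta=\omega\sqrt{2^{l+1}l(\log n)/d}.
\]
Choose $f_h\ge0$ with $\|f_h\|_l^l=n$ and $\B(f_1,\dots,f_l)=n\|\B\|$, and take the functions $g_I$ of Lemma~\ref{dom}. By (b), $\langle\A_I,g_I\rangle$ is at most $F$ times the value of $\A$ at the vectors $f_h$ for $h\in I$ and $\one$ for $h\notin I$. All these vectors have $\ell_l$ norm $n^{1/l}$, so $\langle\A_I,g_I\rangle\le Fn\|\A\|$. By (a), (c) and $\A_\emptyset=\B_\emptyset$,
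\begin{align*}
n\|\B\|\le\sum_I\langle\B_I,g_I\rangle
&\le\sum_I\langle\A_I,g_I\rangle+\sum_{I\ne\emptyset}\|\B_I-\A_I\|_2\|g_I\|_2\\
&\le2^l(1+2\eta\sqrt d)\,Fn\|\A\|.
\end{align*}
Since $\eta\sqrt d=\omega\sqrt{2^{l+1}l\log n}$ and $n\ge2$, a suitable $\omega_l$ gives \eqref{fibre} in both cases.
\end{proof}

We return to the sets of Theorem~\ref{sang} and now allow $S$ to depend on the tensor. The intersection of all the sets $\Psi^S(\A)$ is the disc of radius $\min_S\Phi^S(\A)$.

\begin{thm}\label{bestS}
Let $H=n^{1-1/l}$, $E=n^{(l-1)/(l+1)}$ and $s=\lfloor n^{2/(l+1)}\rfloor$.
\begin{itemize}
\item[\rm(i)] If $\A\in\PS$, then $\Phi^S(\A)\le U^S(\A)\le\max_iM_i\le H\lambda_0(\A)$ for every nonempty proper $S\subset N$. If $S$ consists of $s$ indices with the largest values of $M_i$, then
\[
\Phi^S(\A)\le(l+4)E\,\lambda_0(\A).
\]
\item[\rm(ii)] There is a positive symmetric rank-one tensor $\A$ such that, for every nonempty proper $S\subset N$,
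\[
\Phi^S(\A)\ge\frac{E}{2\cdot3^l}\,\lambda_0(\A)\qquad\text{and}\qquad U^S(\A)\ge\frac{H}{2\cdot3^l}\,\lambda_0(\A).
\]
If $S$ is given in advance, $\A$ can be chosen so that also $\Phi^S(\A)\ge H\lambda_0(\A)/(2\cdot3^l)$.
\end{itemize}
Thus the loss of $\min_S\Phi^S$ has order $E$. The losses of $\max_iM_i$, of $\min_SU^S$, and of $\Phi^S$ for any fixed $S$ have order $H$.
\end{thm}

\begin{proof}
Put $s_0=n^{2/(l+1)}$. Then $1\le s<n$, $s_0/2\le s\le s_0$, $E\le H$, and
\begin{equation}\label{s0}
s_0^{1/l}n^{1-2/l}=E,\qquad s_0^{-1/l'}H=E^2/H.
\end{equation}
We shall use $\max\{b,\sqrt c\}\le\varphi(b,c)\le b+\sqrt c$ for $b,c\ge0$.

(i) Normalize $\lambda_0(\A)=\|\A\|=1$. Evaluating $\A$ at $\one_T$ in one position and $\one$ in the others gives
\begin{equation}\label{rows}
\sum_{i\in T}R_i\le|T|^{1/l}H,\qquad\sum_{i\in T}C_i\le|T|^{1/l}H\qquad(T\subseteq N).
\end{equation}
In particular $M:=\max_iM_i\le H$. If $a,b\ge0$ and $a+b\le M$, then $\varphi(b,aM)\le M$. Hence $U^S(\A)\le M$, and the first assertion follows from Theorem~\ref{sang}.

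Now let $S$ consist of $s$ indices with the largest $M_i$. For $i\notin S$, \eqref{s0} and \eqref{rows} give
\[
M_i\le\frac1s\sum_{j\in S}(R_j+C_j)\le2s^{-1/l'}H\le4E^2/H\le4E.
\]
Let $i,j$ be separated. One of them lies outside $S$, so $r_j^SM_i\le M_jM_i\le4E^2$. If $j\notin S$, then $R_j-r_j^S\le M_j\le4E$. If $j\in S$, each entry counted in $R_j-r_j^S$ has an index from $S$ in one of the other $l-1$ positions. Evaluating $\A$ at $e_j$, one copy of $\one_S$ and $l-2$ copies of $\one$, we find
\[
R_j-r_j^S\le(l-1)s^{1/l}n^{1-2/l}\le(l-1)E.
\]
The same estimates hold for $C_j$ and $c_j^S$. Therefore $\Phi^S(\A)\le\max\{4,l-1\}E+2E\le(l+4)E$.

(ii) Choose $T\subseteq N\setminus\{1\}$ with $|T|=s$, and put
\[
v=e_1+s^{-1/l'}\one_T+n^{-1/l'}\one,\qquad\A=v\otimes\cdots\otimes v.
\]
Each of the three summands of $v$ has unit $\ell_{l'}$ norm, so $\lambda_0(\A)=\|v\|_{l'}^l\le3^l$. Also $\|v\|_1\ge n^{1/l}$, so $R_i=v_i\|v\|_1^{l-1}\ge v_iH$. In particular $R_1\ge H$, and $M_i\ge s^{-1/l'}H\ge E^2/H$ for $i\in T$. Let $S$ be arbitrary.

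Case I: some $i\in T$ is separated from $1$. Then either $R_1-r_1^S\ge H/2$, or $r_1^S\ge H/2$ and hence $r_1^SM_i\ge E^2/2$. Either way $\Phi^S(\A)\ge E/2$.

Case II: no element of $T$ is separated from $1$. Then all entries with $i_1=1$ and $i_2\in T$ are counted in $R_1-r_1^S$, and
\[
\Phi^S(\A)\ge R_1-r_1^S\ge v_1\Big(\sum_{i\in T}v_i\Big)\|v\|_1^{l-2}\ge s^{1/l}n^{1-2/l}\ge E/2.
\]

For the bound on $U^S$, let $i$ be separated from $1$. Since $v_i\le v_1$, we have $v_i\le\|v\|_1/2$. Thus $U^S(\A)\ge R_1-v_1v_i^{l-1}\ge R_1/2\ge H/2$.

Finally, if $S$ is given in advance, relabel the indices so that $1$ lies in a part of the partition with at least $n/2$ elements. The sum of the $v_i$ over that part is at least $n^{1/l}/2$. The computation of Case II, with this part in place of $T$, gives $\Phi^S(\A)\ge H/2$.
\end{proof}

We can now compare $\Phi^S$ with the best bound that uses the same number of measurements.

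\begin{thm}\label{compare}
Let $n\ge4$ and
\[
\gamma_l=\max_{t\in\{1,\dots,l-1\}}\frac{t(l-t)}{l+(l-2)t}.
\]
Then
\[
\frac{n^{\gamma_l}}{2l\,3^{l+1}}\le\alpha(n,4n)\le\omega_l\,n^{\gamma_l}\sqrt{\log n}.
\]
Moreover $\gamma_2=\gamma_3=\gamma_4=\frac12$, and $\frac12\le\gamma_l<\frac{l-1}{l+1}$ for all $l\ge4$. Hence some bound with $4n$ measurements has a loss smaller by a power of $n$ than that of $\Phi^S$ with fixed $S$ when $l\ge3$, and than that of $\min_S\Phi^S$ when $l\ge4$.
\end{thm}

\begin{proof}
Substituting $t=j-1$ shows that $F(n,n)=n^{\gamma_l}$. Since $0<\theta_j\le\frac12$, we have $n^{\gamma_l}/2\le F(n,4n)\le n^{\gamma_l}$, and Theorems~\ref{lower} and~\ref{upper} apply. The term $t=1$ equals $\frac12$, and the values for $l\le4$ follow by inspection. Finally,
\[
(l-1)\big(l+(l-2)t\big)-(l+1)t(l-t)=(l+1)t^2-(4l-2)t+l(l-1).
\]
The discriminant of this quadratic is $4\big(1-l(l-1)(l-3)\big)$, which is negative for $l\ge4$. So the quadratic is positive and $\gamma_l<\frac{l-1}{l+1}$. The last assertion follows from Theorem~\ref{bestS}.
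\end{proof}

\begin{remark}\label{matrix}
For matrices ($p=q=1$) the answer can be exact: $\alpha(n,g^2)=n/g$ whenever $g$ divides $n$. For the upper bound, split $N$ into $g$ equal blocks and let $\hat\A$ be the $g\times g$ matrix of block sums. Bounding each coordinate of a vector by the Euclidean norm of its block gives $\|\A\|\le\|\hat\A\|$. Testing $\A$ on vectors that are constant on blocks gives $\|\hat\A\|\le(n/g)\|\A\|$.

For the lower bound, let $P$ project orthogonally onto $(\ker L)^\perp$. As $P$ has trace at most $g^2$, some $\X=e_i\otimes e_j$ has $\|P\X\|_2\le g/n$. The matrices $\A=|P\X|+\varepsilon\one\otimes\one$ and $\B=\A+\X-P\X\ge\X$ have the same measurements, while $\|\A\|\le g/n+\varepsilon n$ and $\|\B\|\ge1$. Now let $\varepsilon\to0$.
\end{remark}

\begin{remark}
The pair in Theorem~\ref{lower} also limits lower bounds for $\lambda_0$: any such bound determined by $L$ underestimates $\lambda_0(\B)$ by at least the same factor. The term $j=l$ of $F$ shows that a loss bounded independently of $n$ requires a number of measurements proportional to the number $n^l$ of entries.

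The theorem does not cover nonlinear data, such as sums of squares, or weights chosen adaptively, as in the power method. Theorem~\ref{upper} counts measurements, not arithmetic operations. Its maps $G_I$ come from an existence theorem, and evaluating $\rho$ means solving a convex program. Its inclusion set is valid for all real tensors, but accuracy relative to $\lambda_0$ is claimed only on $\PS$.
\end{remark}

We close the section by writing out the results for small orders.

\begin{example}
Let $p=q=2$, the order of the elasticity tensor. Then $(\theta_2,\theta_3,\theta_4)=(\frac12,\frac14,\frac1{10})$, and
\[
F(n,d)=\begin{cases}
n\,d^{-1/2},&1\le d\le n,\\
n^{3/4}d^{-1/4},&n\le d\le n^{7/3},\\
n^{2/5}d^{-1/10},&n^{7/3}\le d\le n^4.
\end{cases}
\]
The loss of $\Phi^S$ has order $n^{3/4}$ for fixed $S$ and $n^{3/5}$ for the best $S$. With $4n$ fixed measurements a loss $O(\sqrt{n\log n})$ is possible, and a loss $o(\sqrt n)$ is not. A bound that uses all $R_i$, $C_i$, $a_{jiii}$ and $a_{iiji}$ has $d=O(n^2)$. Its loss is therefore at least a constant times $n^{1/4}$, however these numbers are combined.

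The exponents of $n$ in the loss for $l\le6$ are as follows.
\[
\begin{array}{l|ccccc}
l&2&3&4&5&6\\\hline
\max_iM_i,\ \ \min_SU^S,\ \ \Phi^S\text{ with fixed }S&1/2&2/3&3/4&4/5&5/6\\
\min_S\Phi^S&1/3&1/2&3/5&2/3&5/7\\
\text{best bound with }4n\text{ fixed measurements}&1/2&1/2&1/2&6/11&4/7
\end{array}
\]
For $l=2$, choosing $S$ after seeing the row and column sums is better than any $4n$ fixed measurements. For $l\ge4$ the comparison is reversed.
\end{example}

\section{Conclusion}

For nonnegative partially symmetric rectangular tensors of fixed order, we have found the optimal worst-case exponent of a singular value inclusion set built from $d$ fixed linear measurements, for every $d\le n^l$. We have also found the exact order of the loss of the two $S$-type sets on this class. With $S$ fixed, neither improves the order of the row and column sum bound. With $S$ optimized, $\Upsilon^S$ still does not, while $\Psi^S$ lowers it from $n^{1-1/l}$ to $n^{(l-1)/(l+1)}$. Sorting the numbers $M_i$ is enough to reach this order.

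For $l\ge3$ we do not know whether the factor $\sqrt{\log n}$ in \eqref{main} can be removed. We also leave open the optimal exponent when a second set of measurements may depend on the first.

\end{document}
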